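# Information recoverability from multiple copies of noisy quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhao, Xia and Wang showed that an expectation value can be retrieved without bias from single copies of a noisy state exactly when the observable lies in the image of the adjoint noise channel. We study retrievers that act on $k$ copies at once, for a known channel in finite dimension $d$. If the retriever must work for all inputs of rank at most two, their condition remains necessary for every $k$. For pure inputs it does not. We prove that finitely many copies recover all observables on pure states if and only if every nonzero matrix of rank at most two in the kernel of the channel has rank two and squares to zero. For every channel, $k$ copies multiply the dimension of the space of observables recoverable on pure states by at most $k$. Suitable channels of large dimension come arbitrarily close to the factor $\lceil k/2\rceil$, with all observables recovered at a cost independent of $d$. For two copies and even $d$, the least rank of a channel allowing complete recovery on pure states is exactly $d(d+1)/2+1$.

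## 1 Introduction

### 1.1 Background

A noisy device delivers $\mathcal N(\rho)$ in place of the intended state $\rho$. Probabilistic error cancellation [2] removes the resulting bias in an expectation value $\operatorname{Tr}[O\rho]$ by simulating $\mathcal N^{-1}$ with a signed combination of channels. Zhao, Zhao, Xia and Wang [1] observed that a full inverse is more than one needs. Their main result [1, Theorem 2] says that such a combination can restore $\operatorname{Tr}[O\rho]$ for all $\rho$ if and only if

$$O=\mathcal N^\dagger(B)\quad\text{for some Hermitian }B. \tag{1}$$

They call the dimension of this space of observables the *effective shadow dimension* $d_{\rm s}(\mathcal N)$, and $\zeta(\mathcal N)=\log_2(d^2/d_{\rm s}(\mathcal N))$ the *shadow destructivity*.

Their retriever treats each copy separately, so its output is linear in $\rho$. It therefore gains nothing from knowing that $\rho$ is pure, as the ideal output of a unitary circuit is. A retriever acting on several copies is nonlinear in $\rho$ and may use this knowledge.

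Several earlier results bear on this possibility. Multi-copy retrievers were studied in [3], where $\operatorname{Tr}[\rho^k]$ is shown to be recoverable for all states only under invertible noise. Virtual distillation [4, 5] exploits purity, but generally leaves a bias. Work on pure-state tomography and phase retrieval determines when linear data identify a pure state [6, 7] and gives algebraic inversion methods [8]. As we show below, identification is weaker than unbiased recovery. Closest to our setting is an identity of Wyderka, Huber and Gühne [9], which expresses a pure state of an odd number of qubits as a quadratic function of its odd-weight correlations. We address two questions for general channels:

1. *When do several copies recover information that a single copy cannot?*
2. *How much can $k$ copies add, and at what sampling cost?*

### 1.2 Contributions

We first extend the criterion of [1] to any number of copies (Theorem 2). Condition (1) survives as soon as the inputs include all rank-two states near one pure state. For pure inputs it is replaced by a polynomial identity. We then characterize, through the kernel of $\mathcal N$ alone, the channels for which finitely many copies recover all observables on pure states (Theorem 4).

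Let $d_k(\mathcal N)$ be the dimension of the space of observables that $k$ copies recover on pure states. We prove

$$\lceil k/2\rceil\ \le\ \sup_{\mathcal N}\frac{d_k(\mathcal N)}{d_{\rm s}(\mathcal N)}\ \le\ k, \tag{2}$$

where the supremum runs over channels of all dimensions (Theorems 5 and 7). The channels giving the lower bound allow all observables to be recovered, at a cost that does not grow with the dimension. Thus the supremum of the shadow destructivities that $k$ copies can undo completely lies between $\log_2k-1$ and $\log_2k$. For $k=2$ we find the exact optimum in every even dimension (Theorem 6). For $k\ge3$ the gap in (2) remains open.

### 1.3 Preliminaries

Let $M_d$ denote the complex $d\times d$ matrices, with $d\ge2$. A channel $\mathcal N:M_d\to M_d$ is a completely positive trace-preserving map, and its adjoint satisfies $\operatorname{Tr}[B\,\mathcal N(X)]=\operatorname{Tr}[\mathcal N^\dagger(B)X]$. Put

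$$S=\mathcal N^\dagger(M_d),\qquad K=\ker\mathcal N=\{X:\operatorname{Tr}[BX]=0\text{ for all }B\in S\}.$$

The space $S$ contains $I$, is closed under adjoints, and has dimension $d_{\rm s}(\mathcal N)=\operatorname{rank}\mathcal N$. Elements of $K$ are traceless and need not be Hermitian. We write $\Delta_d(X)=\operatorname{Tr}[X]\,I/d$.

As in [1], HPTS means Hermitian-preserving and trace-scaling, and HPTP means Hermitian-preserving and trace-preserving. The *cost* of such a map $\mathcal D$ is the least $c_1+c_2$ with $\mathcal D=c_1\mathcal D_1-c_2\mathcal D_2$, where $c_i\ge0$ and the $\mathcal D_i$ are channels. It equals the diamond norm $\|\mathcal D\|_\diamond$ [10, Theorem 3].

An observable $O$ is *$k$-recoverable* on a set of states $\mathcal F$ if some HPTS map $\mathcal D:M_d^{\otimes k}\to M_d$ satisfies

$$\operatorname{Tr}\big[O\,\mathcal D(\mathcal N(\rho)^{\otimes k})\big]=\operatorname{Tr}[O\rho]\qquad\text{for all }\rho\in\mathcal F.$$

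The setting of [1] is $k=1$.

For $A\in M_d$ and $x,y\in\mathbb C^d$, let $f_A(x,y)=y^TAx$ and $h=f_I$. Thus $f_A(\psi,\bar\psi)=\langle\psi|A|\psi\rangle$. We denote by $S^{[k]}$ the span of the polynomials $f_{B_1}\cdots f_{B_k}$ with all $B_i\in S$.

## 2 Main Results

### 2.1 Necessary and Sufficient Conditions

A retriever can be replaced by an observable on $k$ copies.

**Lemma 1.** *An observable $O$ is $k$-recoverable on $\mathcal F$ if and only if some Hermitian $Q$ satisfies $\operatorname{Tr}[Q\,\mathcal N(\rho)^{\otimes k}]=\operatorname{Tr}[O\rho]$ for all $\rho\in\mathcal F$.*

**Proof.** Given $\mathcal D$, take $Q=\mathcal D^\dagger(O)$. Conversely, suppose $Q$ is given. If $O$ is a multiple of $I$, a partial trace is a retriever. Otherwise let $\phi_\pm$ be pure eigenstates of $O$ with distinct eigenvalues $\lambda_\pm$. The map

$$\mathcal D(X)=\operatorname{Tr}[X]\,\phi_-+\frac{\operatorname{Tr}[(Q-\lambda_-I)X]}{\lambda_+-\lambda_-}\,(\phi_+-\phi_-)$$

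is HPTP and satisfies $\operatorname{Tr}[O\,\mathcal D(X)]=\operatorname{Tr}[QX]$. ∎

**Theorem 2** (Recoverability from $k$ copies). *Let $\mathcal N$ be a channel, $O$ an observable and $k\ge1$.*

*(a) Suppose that, for some pure state $\phi$ and some $p_0\in(0,1]$, the set $\mathcal F$ contains $(1-p)\phi+p\chi$ for all pure states $\chi$ and all $p\in[0,p_0]$. Then $O$ is $k$-recoverable on $\mathcal F$ if and only if $O\in S$.*

*(b) The observable $O$ is $k$-recoverable on pure states if and only if $h^{k-1}f_O\in S^{[k]}$.*

**Proof.** (a) If $O=\mathcal N^\dagger(B)$, we may take $B$ Hermitian and use $Q=B\otimes I^{\otimes(k-1)}$.

Conversely, take $Q$ from Lemma 1 and average it over permutations of the copies. The operator

$$B=k\operatorname{Tr}_{2,\dots,k}\big[Q\,(I\otimes\mathcal N(\phi)^{\otimes(k-1)})\big]$$

is Hermitian. Differentiating the identity of Lemma 1 along $\phi+p(\chi-\phi)$ at $p=0$ gives $\operatorname{Tr}[B\,\mathcal N(\chi-\phi)]=\operatorname{Tr}[O(\chi-\phi)]$. Hence $O-\mathcal N^\dagger(B)$ has the same expectation $c$ in every pure state, and $O=\mathcal N^\dagger(B+cI)$.

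(b) Given $Q$, the operator $(\mathcal N^\dagger)^{\otimes k}(Q)\in S^{\otimes k}$ defines a polynomial $g\in S^{[k]}$ with $g(\psi,\bar\psi)=f_O(\psi,\bar\psi)$ for unit vectors $\psi$. By homogeneity, $g-h^{k-1}f_O$ vanishes whenever $y=\bar x$. A polynomial with this property is zero.

Conversely, an expression of $h^{k-1}f_O$ as an element of $S^{[k]}$ gives an operator $Q$ satisfying the identity of Lemma 1 on pure states. Its Hermitian part satisfies the same identity. ∎

Part (a) strengthens the necessity in [1, Theorem 2] to arbitrarily many copies and a much smaller set of inputs. From now on the inputs are pure. Define

$$S_k=\{A\in M_d:h^{k-1}f_A\in S^{[k]}\},\qquad d_k(\mathcal N)=\dim S_k.$$

Since $I\in S$, we have $S=S_1\subseteq S_2\subseteq\cdots$. Each $S_k$ is closed under adjoints, because $\overline{f_A(x,y)}=f_{A^\dagger}(\bar y,\bar x)$. So $d_k(\mathcal N)$ is the real dimension of the space of $k$-recoverable observables.

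The identity in part (b) holds for independent $x$ and $y$. This leads to the set of all rank-one idempotents,

$$V=\{xy^T:y^Tx=1\}=\{P\in M_d:\operatorname{rank}P\le1,\ \operatorname{Tr}P=1\}.$$

Passing to complex matrices in this way is a familiar step in algebraic phase retrieval [7, 8].

**Lemma 3.** *A nonzero traceless matrix $X$ is a difference of two elements of $V$ if and only if either $\operatorname{rank}X=1$, or $\operatorname{rank}X=2$ and $X^2\ne0$.*

**Proof.** A difference has rank at most two. If $X=uv^T$ with $v^Tu=0$, choose $y$ with $y^Tu=1$. Then $X=u(y+v)^T-uy^T$ is a difference.

Now let $X$ have rank two. In any factorization $X=UW^T$ with $U,W$ of size $d\times2$, both factors have full rank. Therefore

$$X^2=0\iff W^TU=0. \tag{3}$$

If $X=xy^T-x'y'^T$ is a difference, take $U=[x,x']$ and $W=[y,-y']$. Then $W^TU$ has an entry equal to $1$, so $X^2\neq0$.

Conversely, suppose $M=W^TU\ne0$. It is traceless and hence not scalar. Nonscalar $2\times2$ matrices with the same characteristic polynomial are similar, so

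$$R^{-1}MR=\begin{pmatrix}1&1\\-1-\det M&-1\end{pmatrix}$$

for some invertible $R$. Replace $U$ by $UR$ and $W^T$ by $R^{-1}W^T$. The new columns satisfy $w_1^Tu_1=1$ and $w_2^Tu_2=-1$. Thus $X=u_1w_1^T-(-u_2w_2^T)$ is a difference. ∎

**Theorem 4** (Necessary and sufficient condition for complete recovery). *For a channel $\mathcal N$, the following are equivalent.*

1. *For some $k$, every observable is $k$-recoverable on pure states.*
2. *$\mathcal N$ is injective on $V$.*
3. *Every nonzero $X\in K$ of rank at most two has rank exactly two and satisfies $X^2=0$.*

*Moreover, for any channel and any $k$, each $A\in S_k$ satisfies $\operatorname{Tr}[AX]=0$ for all $X\in K$ of rank one, and for all $X\in K$ of rank two with $X^2\ne0$.*

An injective polynomial map need not have a polynomial inverse. The main point of the proof is that, on $V$, injectivity of a linear trace-preserving map also makes it finite and injective on tangent spaces. We then use the following fact [11, Theorem 14.9]: a finite map of complex varieties that is bijective, and has injective differential at every point, is an isomorphism.

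**Proof.** Let $A\in S_k$. On $V$ we have $h=1$, so $\operatorname{Tr}[AP]$ is a polynomial in the numbers $\operatorname{Tr}[BP]$ with $B\in S$. Hence $\operatorname{Tr}[A(P-P')]=0$ whenever $P,P'\in V$ and $P-P'\in K$. This proves $1\Rightarrow2$ and, with Lemma 3, the last assertion. Lemma 3 also gives $2\Leftrightarrow3$.

Assume 2 and 3. The set $V$ is Zariski closed and is a single conjugacy class, so it is smooth and irreducible. Its tangent vectors at $xy^T$ have the form $X=\xi y^T+x\eta^T$. Suppose such an $X$ is nonzero and lies in $K$. By 3, it has rank two and $X^2=0$. But for $U=[\xi,x]$ and $W=[y,\eta]$, the matrix $W^TU$ has the entry $y^Tx=1$, contradicting (3). So $\mathcal N|_V$ has injective differential.

Let $R$ be the graded coordinate ring of the cone of matrices of rank at most one. Since $K$ contains no rank-one matrix, the linear forms $\operatorname{Tr}[B\,\cdot\,]$ with $B\in S$ have only the origin as a common zero on this cone. By the Nullstellensatz, the ideal they generate contains all elements of $R$ of large degree. Induction on the degree shows that $R$ is a finite module over the subalgebra they generate. The coordinate ring of $V$ is a quotient of $R$, so $\mathcal N|_V$ is finite. In particular, its image is closed.

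By the quoted fact, $\mathcal N|_V$ is an isomorphism onto its image. Thus every entry of $P\in V$ is a polynomial in the numbers $\operatorname{Tr}[BP]$ with $B\in S$. Using $\operatorname{Tr}P=1$, make these polynomials homogeneous of a common degree $k$. For each $A\in M_d$ we obtain $g\in S^{[k]}$ with $g=f_A$ wherever $h=1$. Rescaling $x$ gives $g=h^{k-1}f_A$ identically, so $S_k=M_d$. ∎

With one copy, complete recovery requires $K=0$. With enough copies, the elements of $K$ of rank three or more cause no obstruction.

### 2.2 Quantifying the Gain in Recoverable Information

The next bound holds for every channel, whether or not complete recovery is possible.

**Theorem 5** (Largest gain from $k$ copies). *For every channel $\mathcal N$ on $M_d$ and every $k\ge1$,*

$$d_k(\mathcal N)\le\frac{kd}{d+k-1}\,d_{\rm s}(\mathcal N).$$

*In particular, if all observables are $k$-recoverable on pure states, then $d_{\rm s}(\mathcal N)\ge d(d+k-1)/k$ and $\zeta(\mathcal N)\le\log_2k$.*

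**Proof.** The case $k=1$ is trivial, so let $k\ge2$. Let $B_1,\dots,B_m$ be a basis of $S$. Consider the space of vector-valued polynomials

$$E=\operatorname{span}\{x^\beta B_ix:\ |\beta|=k-1,\ 1\le i\le m\},$$

where $\beta$ is a multi-index. Its dimension is at most $m\binom{d+k-2}{k-1}$.

For $A\in S_k$, write $h^{k-1}f_A=q(f_{B_1},\dots,f_{B_m})$ with $q$ homogeneous of degree $k$. Taking the gradient in $y$ gives

$$h^{k-1}Ax=\sum_i(\partial_iq)\,B_ix-(k-1)h^{k-2}f_A\,x.$$

Since $I\in S$, the right side has the form $\sum_ip_i(x,y)B_ix$, where each $p_i$ is homogeneous of degree $k-1$ in $x$ and in $y$. The coefficient of $y^\beta$ in $h^{k-1}$ is a nonzero multiple of $x^\beta$. Comparing coefficients yields

$$x^\beta Ax\in E\qquad\text{for all }A\in S_k\text{ and }|\beta|=k-1. \tag{4}$$

We bound $\dim E$ from below by the standard count of leading terms. Order the terms $x^\alpha e_j$ first by $j$ and then lexicographically by $\alpha$. This order respects multiplication by monomials. The space $\{Ax:A\in S_k\}$ has $d_k(\mathcal N)$ distinct leading terms. Write them as $x_ie_j$ with $i\in I_j$, so that $\sum_j|I_j|=d_k(\mathcal N)$.

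By (4), $x^\alpha e_j$ is a leading term of $E$ whenever $|\alpha|=k$ and $\alpha_i>0$ for some $i\in I_j$. For fixed $j$, the number of such $\alpha$ is at least

$$\sum_{|\alpha|=k}\frac1k\sum_{i\in I_j}\alpha_i=\frac{|I_j|}{d}\binom{d+k-1}{k},$$

where the equality follows by symmetry among the variables. Summing over $j$ gives

$$\frac{d_k(\mathcal N)}{d}\binom{d+k-1}{k}\le\dim E\le m\binom{d+k-2}{k-1}.$$

The ratio of the two binomial coefficients is $(d+k-1)/k$. ∎

For two copies in even dimension, this bound misses the optimum by exactly one.

**Theorem 6** (Exact optimum for two copies). *If all observables are $2$-recoverable on pure states, then*

$$d_{\rm s}(\mathcal N)\ge\frac{d(d+1)}2+1.$$

*For every even $d$, some channel with this property attains equality.*

**Proof.** Theorem 5 gives $d_{\rm s}(\mathcal N)\ge d(d+1)/2$, and Proposition S2 excludes equality.

The matching construction turns the identity of [9, Observation 2] into a channel, in any even dimension. Let $J$ be a real antisymmetric orthogonal matrix, put $\widetilde X=JX^TJ^T$, and define

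$$\mathcal N(X)=\frac1d\big(\operatorname{Tr}[X]\,I-\widetilde X+X\big). \tag{5}$$

The map $X\mapsto\operatorname{Tr}[X]I-X^T$ has Choi matrix $I-F\ge0$, where $F$ is the swap. Hence $\mathcal N$ is completely positive, and it preserves the trace.

The map $X\mapsto\widetilde X$ is an involution fixing $I$, so the range of $\mathcal N$ is $\mathbb CI\oplus\{X:\widetilde X=-X\}$. The condition $\widetilde X=-X$ says that $XJ$ is symmetric. Thus $d_{\rm s}(\mathcal N)=1+d(d+1)/2$.

If $\rho=\psi\psi^\dagger$, then $\widetilde\rho$ is the projector onto $J\bar\psi$, which is orthogonal to $\psi$. The matrix $Z=d\,\mathcal N(\rho)-I=\rho-\widetilde\rho$ therefore satisfies $\rho=(Z+Z^2)/2$. Using $\operatorname{Tr}\mathcal N(\rho)=1$, this is a linear function of $\mathcal N(\rho)^{\otimes2}$. ∎

In particular, the supremum in (2) equals $2$ for $k=2$.

### 2.3 Quantifying the Cost of Near-Optimal Retrieval

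We now show that Theorem 5 is tight within a factor of two for every $k$, even when the cost must stay bounded as the dimension grows.

**Theorem 7** (Near-optimal gain at bounded cost). *For every $k\ge1$ and $\eta>0$ there are an integer $t$ and a constant $C$ with the following property. For every sufficiently large multiple $d$ of $t$, there are a channel $\mathcal N$ on $M_d$ and an HPTP map $\mathcal D$ of cost at most $C$ such that*

$$d_{\rm s}(\mathcal N)\le\frac{(1+\eta)\,d^2}{\lceil k/2\rceil}\qquad\text{and}\qquad\mathcal D\big(\mathcal N(\rho)^{\otimes k}\big)=\rho\ \text{ for every pure }\rho.$$

We split the system into a small part $\mathbb C^t$ and a large part $\mathbb C^n$. The channel preserves the marginal on the small part and certain linear combinations of the $n\times n$ blocks of $\rho$. The retriever rebuilds the other blocks by multiplying the preserved ones along paths. Multiplication along paths is also used to propagate relative phases in [12]. Here it must be done without division, and with identities that do not depend on $n$.

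Put $L=k-1$, and name the tensor factors of $(\mathbb C^t)^{\otimes2k}$ as $p_0,\dots,p_L,q_0,\dots,q_L$. Identify the product of a $p$-factor and a $q$-factor with $M_t$ through $p\otimes q\leftrightarrow pq^T$.

A *path* is a sequence $\gamma=(c_1,\dots,c_j)$ of distinct elements of $\{1,\dots,L\}$, possibly empty. Set $c_0=c_{j+1}=0$. The *links* of $\gamma$ are the disjoint pairs $(p_{c_i},q_{c_{i+1}})$ for $0\le i\le j$. For a subspace $T\subseteq M_t$, let $W_\gamma(T)$ be the tensor product of a copy of $T$ on each link with the full spaces on the remaining factors.

**Lemma 8.** *Let $s,\tau\ge1$ be integers, $k=2s-1$ and $t=\tau s$. There is a subspace $T\subseteq M_t$ that contains $I$, is spanned by real matrices, is closed under transposition, and satisfies*

$$\dim T\le s(\tau+2k)^2,\qquad\sum_\gamma W_\gamma(T)=(\mathbb C^t)^{\otimes2k}.$$

**Proof.** *Step 1: a different subspace on each link.* Work first in $(\mathbb C^s)^{\otimes2k}$, and allow the link $(p_c,q_{c'})$ its own $s$-dimensional subspace $T_{cc'}$. Choose $v_0,\dots,v_L\in\mathbb R^s$ so that any $s$ of them form a basis, and set

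$$T_{cc'}=v_{c'}\otimes\mathbb C^s\quad(c'\ne0),\qquad T_{c0}=\mathbb C^s\otimes v_c.$$

We claim that the resulting path subspaces span the whole space. Start from a product vector, and suppose $c_1,\dots,c_i$ have been chosen, with $0\le i\le s-2$. At least $L-(s-2)=s$ indices in $\{1,\dots,L\}$ are unused. Expand the factor $p_{c_i}$ in the basis $v_c$ given by $s$ of these indices. In each resulting term, let $c_{i+1}$ be the index that appears.

After $s-1$ expansions, each term comes with distinct indices $c_0=0,c_1,\dots,c_{s-1}$, and its factor $p_{c_i}$ equals $v_{c_{i+1}}$ for $i\le s-2$. Now expand $q_0$ in the basis $v_{c_0},\dots,v_{c_{s-1}}$. The term containing $v_{c_j}$ lies in the subspace of the path $(c_1,\dots,c_j)$. This proves the claim.

*Step 2: one choice for all labellings.* Let $N=\tau+2k-1$. For $1\le a<b\le N$, take real $s\times s$ matrices $B_{ab,1},\dots,B_{ab,s}$ with variable entries, and put $B_{ba,i}=B_{ab,i}^T$. A *labelling* assigns $2k$ distinct elements of $\{1,\dots,N\}$ to the factors, say $a_c$ to $p_c$ and $b_c$ to $q_c$. It determines the subspaces

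$$T_{cc'}=\operatorname{span}\{B_{a_cb_{c'},i}:1\le i\le s\}.$$

Their path subspaces span $(\mathbb C^s)^{\otimes2k}$ exactly when the matrix of their natural spanning vectors has full row rank. The entries of this matrix are real polynomials in the variables. The $k^2$ unordered pairs $\{a_c,b_{c'}\}$ are distinct, so the variables can be set to give the subspaces of Step 1. Hence some minor of full row size is a nonzero polynomial.

There are finitely many labellings. Choose one such minor for each, and fix real values of the variables at which none of them vanishes.

*Step 3: assembling $T$.* Choose $u_1,\dots,u_N\in\mathbb R^\tau$ so that any $\tau$ of them form a basis. In $M_t=M_\tau\otimes M_s$, let

$$T=\operatorname{span}\big(\{I\}\cup\{u_au_b^T\otimes B_{ab,i}:a\ne b,\ 1\le i\le s\}\big).$$

This space is closed under transposition and has dimension at most $1+sN(N-1)\le s(\tau+2k)^2$.

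Tensor products of $2k$ vectors $u_a$ with distinct labels span $(\mathbb C^\tau)^{\otimes2k}$. Indeed, if we expand the factors one at a time, at least $\tau$ labels are unused at each stage. For each such product, Step 2 shows that its tensor product with all of $(\mathbb C^s)^{\otimes2k}$ lies in $\sum_\gamma W_\gamma(T)$. ∎

**Proof of Theorem 7.** If $k$ is even, we discard one copy. So assume $k=2s-1$. Choose $\tau$ with $(1+2k/\tau)^2\le1+\eta/2$, and take $t$ and $T$ from Lemma 8.

*The channel.* Lemma S1 gives a channel $\mathcal M$ on $M_t$ that is self-adjoint and positive semidefinite as an operator on $M_t$, with range $T$. For $d=tn$, define

$$\mathcal N=\tfrac12\big(\mathcal M\otimes\mathrm{id}_n+\mathrm{id}_t\otimes\Delta_n\big).$$

Its range lies in $T\otimes M_n+M_t\otimes I$. Hence

$$d_{\rm s}(\mathcal N)\le s(\tau+2k)^2n^2+t^2=\frac{d^2}{s}\Big[\Big(1+\frac{2k}\tau\Big)^2+\frac{s}{n^2}\Big],$$

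which is at most $(1+\eta)d^2/s$ for large $n$.

*An identity independent of $n$.* Let $G$ be a $t\times t$ matrix of indeterminates. Define a linear map on $(\mathbb C^t)^{\otimes2k}$ by

$$\Lambda(p_0\otimes\cdots\otimes p_L\otimes q_0\otimes\cdots\otimes q_L)=p_0q_0^T\prod_{c=1}^L(q_c^TGp_c).$$

The tensor with $A$ on $(p_0,q_0)$ and $I$ on each $(p_c,q_c)$, $c\ge1$, is sent to $(\operatorname{Tr}G)^LA$. A tensor with $A_0,\dots,A_j$ on the links of a path, and standard basis vectors elsewhere, is sent to $A_0GA_1\cdots GA_j$ times a monomial of degree $L-j$ in the entries of $G$.

By Lemma 8, each $A\in M_t$ therefore admits a finite expansion

$$(\operatorname{Tr}G)^LA=\sum_\nu g_\nu(G)\,A_{\nu,0}GA_{\nu,1}\cdots GA_{\nu,j_\nu}, \tag{6}$$

with $A_{\nu,i}\in T$ and $g_\nu$ a scalar multiple of a monomial of degree $L-j_\nu$. Fix one expansion for each matrix unit $A=e_ae_b^T$.

*Reconstruction.* Let $\rho=\psi\psi^\dagger$ with $\psi=\sum_ae_a\otimes\psi_a$, and let $\Psi$ be the $n\times t$ matrix with columns $\psi_a$. Put

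$$G=\Psi^\dagger\Psi=(\operatorname{Tr}_2\rho)^T,\qquad Y(A)=\Psi A\Psi^\dagger=\operatorname{Tr}_1[(A^T\otimes I)\rho].$$

Then $\operatorname{Tr}G=1$ and $Y(A)Y(B)=Y(AGB)$. So (6) gives

$$Y(A)=\sum_\nu g_\nu(G)\,Y(A_{\nu,0})\cdots Y(A_{\nu,j_\nu}),\qquad\rho=\sum_{a,b}e_ae_b^T\otimes Y(e_ae_b^T). \tag{7}$$

Each term of the first sum has exactly $k$ factors, each an entry of $G$ or a matrix $Y(B)$ with $B\in T$.

Every such factor is a linear function of $\sigma=\mathcal N(\rho)$. Indeed,

$$\operatorname{Tr}_2\rho=2(\mathcal M+\mathrm{id})^{-1}(\operatorname{Tr}_2\sigma),\qquad(\mathcal M\otimes\mathrm{id})(\rho)=2\sigma-\operatorname{Tr}_2\rho\otimes I/n.$$

For $B\in T$, choose $B'$ with $\mathcal M^\dagger(B')=B^T$. Then $Y(B)=\operatorname{Tr}_1[(B'\otimes I)(\mathcal M\otimes\mathrm{id})(\rho)]$. Assigning one copy of $\sigma$ to each factor in (7) defines a linear map $\mathcal D_0$ with $\mathcal D_0(\sigma^{\otimes k})=\rho$.

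*The cost.* The linear functions above are built from fixed maps on $M_t$, partial traces and the preparation of $I/n$. Their diamond norms are thus bounded independently of $n$. The multiplication map $X_0\otimes\cdots\otimes X_j\mapsto X_0\cdots X_j$ consists of multiplication by a cyclic permutation unitary followed by a partial trace, so its diamond norm is at most one. The number of terms in (7) and their coefficients do not depend on $n$. Hence $\|\mathcal D_0\|_\diamond\le C_0$ for some $C_0$ independent of $n$.

Finally, set

$$\mathcal D_1(X)=\tfrac12\big(\mathcal D_0(X)+\mathcal D_0(X^\dagger)^\dagger\big),\qquad\mathcal D(X)=\mathcal D_1(X)+\big(\operatorname{Tr}X-\operatorname{Tr}\mathcal D_1(X)\big)\frac Id.$$

The map $\mathcal D$ is HPTP, still sends $\sigma^{\otimes k}$ to $\rho$, and has cost $\|\mathcal D\|_\diamond\le2C_0+1$. ∎

Theorems 5 and 7 together prove (2). For the channels of Theorem 7 and $\|O\|\le1$, quasi-probability sampling of $\mathcal D$ gives an unbiased estimate bounded by $C$. By Hoeffding's inequality, $\lceil2C^2\varepsilon^{-2}\ln(2/\delta)\rceil$ rounds of $k$ copies achieve error $\varepsilon$ with probability at least $1-\delta$.

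**Remark.** One might try to prove Theorem 7 by making $S^{[k]}$ contain every polynomial of bidegree $(k,k)$. That requires $\binom{d_{\rm s}+k-1}{k}\ge\binom{d+k-1}{k}^2$. For fixed $k$ and $d\to\infty$, it limits the gain to $(k!)^{1/k}+o(1)$. Since $(k!)^{1/k}<(k+1)/2$ for $k\ge2$, Theorem 7 exceeds this counting limit for every odd $k\ge3$.

### 2.4 Case Study and Applications in Error Mitigation

*One erased Pauli observable.* Let $P\ne I$ be a Pauli string on at least two qubits, so that $d\ge4$, and let

$$\mathcal N(X)=\frac X2+\frac{\operatorname{Tr}[X]\,I-\operatorname{Tr}[PX]\,P}{2d}.$$

The second term has Choi matrix $(I\otimes I-P^T\otimes P)/2d\ge0$, so $\mathcal N$ is a channel. Since $\mathcal N(P)=0$, condition (1) fails for $O=P$, and no single-copy retriever exists. For pure $\rho$, expanding the square gives

$$\operatorname{Tr}[P\rho]=\frac{4d}{d-2}\operatorname{Tr}\big[P\,\mathcal N(\rho)^2\big].$$

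The right side is the expectation of a two-copy observable of norm at most $8$. Up to the constant, it is the numerator measured in virtual distillation [4, 5].

*A single qubit.* For $d=2$, a matrix of rank two is invertible and cannot square to zero. The last assertion of Theorem 4 then gives $S_k=S$ for every $k$. In particular, extra copies do not help with the two noninvertible qubit channels discussed in [1].

*The square-zero exception occurs.* Take the channel (5) with $d\ge4$. Choose $u,v$ with $v^Tu=0$ and with $u,Jv$ linearly independent. Then $uv^T+(Jv)(Ju)^T$ is a rank-two element of its kernel, although two copies recover everything. So condition 3 of Theorem 4 cannot be replaced by the absence of rank-two matrices from $K$.

*Identification does not imply recovery.* In dimension four, let

$$X=\begin{pmatrix}Z&I\\0&0\end{pmatrix},\qquad Z=\operatorname{diag}(1,-1).$$

By Lemma S1, some channel has kernel $\operatorname{span}\{X,X^\dagger\}$. Every nonzero Hermitian matrix $aX+\bar aX^\dagger$ in this kernel is invertible. The channel therefore sends distinct pure states to distinct outputs, in line with [6, Corollary 1]. However, $X$ has rank two, $X^2\ne0$, and $\operatorname{Tr}[(X+X^\dagger)X]=6$. By Theorem 4, the observable $X+X^\dagger$ is not $k$-recoverable on pure states for any $k$.

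## 3 Conclusions

The adjoint-image condition of [1] governs unbiased recovery from any fixed number of copies when all rank-two inputs must be handled. For pure inputs, complete recovery is instead decided by the matrices of rank at most two in the kernel of the channel. Using $k$ copies multiplies the recoverable dimension by at most $k$, and suitable channels approach $\lceil k/2\rceil$ at a cost independent of the dimension.

The optimal factor is $2$ for $k=2$ and is not determined here for $k\ge3$. Our proof of Theorem 4 gives no explicit upper bound on the number of copies, and we have not estimated how the constant in Theorem 7 depends on $k$ and $\eta$. It would also be useful to have a kernel criterion for a single observable, for which Theorem 4 supplies a necessary condition.

# Supplemental Material

## S1 Channels with a Prescribed Adjoint Image

The following is a channel version of [6, Proposition 1].

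**Lemma S1.** *Let $T\subseteq M_t$ be a subspace that contains $I$ and is closed under adjoints. There is a channel $\mathcal M$ on $M_t$ with range $T$ that is self-adjoint and positive semidefinite for the Hilbert–Schmidt inner product.*

**Proof.** The orthogonal projection $\mathcal P$ onto $T$ preserves Hermiticity because $T$ is closed under adjoints. It preserves the trace because $I\in T$. Put $\mathcal M=(1-\lambda)\Delta_t+\lambda\mathcal P$. The Choi matrix of $\Delta_t$ is positive definite, so $\mathcal M$ is a channel for small $\lambda>0$. It acts as $1$ on $\mathbb CI$, as $\lambda$ on the traceless part of $T$, and as $0$ on $T^\perp$. ∎

## S2 The Two-Copy Lower Bound

**Proposition S2.** *If $d\ge2$ and $S_2=M_d$, then $\dim S\ne d(d+1)/2$.*

**Proof.** Suppose $\dim S=d(d+1)/2$. Let $F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and put $\Pi=(I+F)/2$. Since $S_2=M_d$, we can choose $Q_A\in S\otimes S$, linear in $A\in M_d$ and commuting with $F$, such that

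$$(y\otimes y)^TQ_A(x\otimes x)=2hf_A.$$

Equivalently, $\Pi Q_A\Pi=\Pi(A\otimes I+I\otimes A)\Pi$. Both middle operators commute with $\Pi$. Hence $R_A=Q_A-A\otimes I$, which lies in $M_d\otimes S$, satisfies

$$R_A\Pi=(I\otimes A)\Pi,\qquad\Pi R_A=\Pi(I\otimes A). \tag{S1}$$

Multiplying the first identity on the left by $B\otimes I$ shows that the map $R\mapsto R\Pi$ sends $M_d\otimes S$ onto $(M_d\otimes M_d)\Pi$. Both spaces have dimension $d^2\cdot d(d+1)/2$, so this map is injective. Multiplying the second identity on the right by $B\otimes I$ shows in the same way that $R\mapsto\Pi R$ is injective on $M_d\otimes S$.

Fix a nonzero vector $e$. By (S1), the two elements $(eq^T\otimes I)R_{up^T}$ and $(ep^T\otimes I)R_{uq^T}$ of $M_d\otimes S$ both send $x\otimes x$ to $(q^Tx)(p^Tx)\,e\otimes u$. By injectivity they are equal. The same argument on the other side gives the second of the identities

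$$(q^T\otimes I)R_{up^T}=(p^T\otimes I)R_{uq^T},\qquad R_{up^T}(x\otimes I)=R_{xp^T}(u\otimes I). \tag{S2}$$

Now define the trilinear form

$$\theta(A,X,X')=\operatorname{Tr}\big[(Q_A+\operatorname{Tr}[A]\,I\otimes I)(X\otimes X')\big].$$

For $A=up^T$ and $X=xq^T$, it equals

$$\operatorname{Tr}\big[(q^T\otimes I)R_{up^T}(x\otimes I)\,X'\big]+\big[(q^Tu)(p^Tx)+(p^Tu)(q^Tx)\big]\operatorname{Tr}X'.$$

By (S2), this is unchanged under $p\leftrightarrow q$ and under $u\leftrightarrow x$. Making both exchanges and extending linearly gives $\theta(A,X,X')=\theta(X,A,X')$.

Let $X\in K$. Since $Q_A+\operatorname{Tr}[A]\,I\otimes I\in S\otimes S$, we have $\theta(A,X,X')=0$ for all $A$ and $X'$. By the symmetry just proved, $Q_X+\operatorname{Tr}[X]\,I\otimes I=0$. As $X$ is traceless, $Q_X=0$, so $hf_X=0$ and $X=0$. Thus $K=0$ and $\dim S=d^2$, which differs from $d(d+1)/2$ for $d\ge2$. ∎
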